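\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\re}{\mathbb{R}}
\newcommand{\ren}{\mathbb{R}^n}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of existence of solutions\\
to nonconvex minimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rele and Nedi\'c proved that a proper closed function with asymptotically
bounded decay attains its infimum on a closed set, provided that their common
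asymptotic directions are retractive for both. We prove this theorem in a few
lines and without the decay assumption. The proof shows that the infimum over
the ball of radius $k$ is the same for all large integers $k$, and then applies
the Weierstrass theorem once. It needs no regularization, no minimum-norm
points, and no limit of approximate solutions. We also show by examples that
the retractivity condition is not necessary for existence, contrary to a
further claim in their paper.
\end{abstract}

\noindent\textbf{Keywords:} Existence of Solutions, Nonconvex Optimization,
Asymptotic Cone, Retractive Direction

\section{Introduction}\label{sec-intro}

This paper concerns the attainment of the infimum of a nonconvex function over
an unbounded closed set. Frank and Wolfe~\cite{FW} settled the case of a
quadratic function that is bounded below on a polyhedron, and extensions to
quadratic and polynomial constraints were given in~\cite{LZ,BK}.

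For general problems, one has to control the directions in which a minimizing
sequence can escape to infinity. Baiocchi, Buttazzo, Gastaldi and
Tomarelli~\cite{BBGT} did so by requiring that a step backward along such a
direction does not increase the objective. Their method was developed by
Auslender~\cite{Aus}, Auslender and Teboulle~\cite{AT}, and Penot~\cite{Pen}.
Bertsekas and Tseng~\cite{BT} gave a version for nested closed sets, in terms of
retractive directions. Rele and Nedi\'c~\cite{RN} introduced the cones of
retractive directions of a set and of a function. Their main existence result,
stated in two forms as Theorems~4.2 and~4.3 of~\cite{RN}, assumes an inclusion
between these cones and the asymptotic cones, together with a bound on the decay
of the objective.

The proof in~\cite{RN} solves a sequence of regularized problems, shows that
their solutions are bounded, and verifies that an accumulation point is optimal.
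The shortest earlier route that we know is the argument of~\cite{BT}. It has the
same three steps, with minimum-norm points of level sets as the auxiliary
solutions, and it already makes the decay bound unnecessary.

We borrow three devices from the method of~\cite{BBGT} (see
also~\cite[Chapter~15]{ABM}): truncation to balls, the backward step along a
limit direction, and the triangle-inequality estimate for that step. What we add
is the observation that, with integer radii, the backward step carries a point
into the \emph{preceding} ball. The truncated optimal values therefore stop
changing after finitely many steps, and there are no auxiliary solutions to
construct or to pass to a limit. Our contributions are the following.

\smallskip\noindent
(1)~A short proof of the existence theorem of~\cite{RN}, covering both of its
forms at once (Theorem~\ref{thm-main}). It uses only the definitions and the
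theorems of Bolzano--Weierstrass and Weierstrass.

\smallskip\noindent
(2)~Counterexamples to the converse asserted in Theorem~4.5 of~\cite{RN}, and a
valid characterization that comes from the same proof (Section~\ref{ssec-nec}).

\smallskip
Sections~\ref{sec-notation} and~\ref{sec-retractive} collect the definitions.
Section~\ref{sec-main} contains the proof, compares it with the earlier ones,
and examines necessity. Section~\ref{sec-impl} treats inequality constraints.

\section{Notation and Terminology}\label{sec-notation}

We write $\|\cdot\|$ for the Euclidean norm on $\ren$ and set
$\inf\emptyset=+\infty$. For $f:\ren\to\re\cup\{+\infty\}$ and $\gamma\in\re$,
let
\[
\dom f=\{x\mid f(x)<+\infty\},\qquad L_\gamma(f)=\{x\mid f(x)\le\gamma\},
\]
and let $\epi f=\{(x,c)\in\ren\times\re\mid f(x)\le c\}$. The function is
\emph{proper} if $\epi f$ is nonempty and \emph{closed} if $\epi f$ is closed.
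We use the Weierstrass theorem in this form: a proper closed function attains a
finite minimum on every compact set that meets its domain.

\begin{definition}[see~\cite{AT,RN}]
A sequence $\{x_k\}$ \emph{converges in the direction} $d$ if $x_k/t_k\to d$ for
some scalars $t_k\to+\infty$. The \emph{asymptotic cone} $X_\infty$ of a
nonempty set $X$ consists of the directions in which sequences from $X$
converge. For a proper function $f$, the \emph{asymptotic function} $f_\infty$
and the \emph{asymptotic cone} $\K(f)$ are defined by
\[
\epi f_\infty=(\epi f)_\infty,\qquad \K(f)=\{d\mid f_\infty(d)\le0\}.
\]
\end{definition}

If $f(x_k)\le\gamma$, $t_k\to+\infty$ and $x_k/t_k\to d$, then
$(x_k,\gamma)\in\epi f$ and $(x_k,\gamma)/t_k\to(d,0)$. Thus,
\begin{equation}\label{eq-level}
\text{a sequence in $L_\gamma(f)$ can converge only in directions $d\in\K(f)$.}
\end{equation}

\section{Retractive Directions and Bounded Decay}\label{sec-retractive}

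The notions in this section are those of~\cite{RN}.

\begin{definition}\label{def-ret}
Let $X$ be a nonempty set and $f$ a proper function. Their \emph{cones of
retractive directions} are defined as follows.
\begin{itemize}
\item[(a)] $\R(X)$ consists of those $d\in X_\infty$ such that, whenever
$\{x_k\}\subseteq X$ converges in the direction $d$ and $\rho>0$, we have
$x_k-\rho d\in X$ for all large $k$.
\item[(b)] $\R(f)$ consists of those $d\in\K(f)$ such that, whenever
$\{x_k\}\subseteq\dom f$ converges in the direction $d$ and $\rho>0$, we have
$f(x_k-\rho d)\le f(x_k)$ for all large $k$.
\end{itemize}
\end{definition}

Both cones contain $0$. The function $f$ has \emph{asymptotically bounded decay}
on $X$ with respect to a function $g$ if
\[
\liminf_{\|x\|\to\infty,\ x\in X}\ \frac{f(x)}{g(x)}>-\infty .
\]
We need this last notion only to compare our statement with those of~\cite{RN}.

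\section{Main Results}\label{sec-main}

We study the problem
\begin{equation}\label{P}
\inf_{x\in X}f(x),\tag{P}
\end{equation}
with optimal value $f^*$ and solution set $X^*$.

\subsection{A Sufficient Condition for Existence of Solutions}

\begin{theorem}\label{thm-main}
Suppose that $f$ is proper and closed, that $X$ is closed and meets $\dom f$,
and that
\begin{equation}\label{R}
X_\infty\cap\K(f)\subseteq\R(X)\cap\R(f).\tag{R}
\end{equation}
Then $f^*$ is finite and $X^*$ is nonempty.
\end{theorem}

\begin{proof}
For integers $k\ge0$, let
\[
v_k=\inf\{f(x)\mid x\in X,\ \|x\|\le k\}.
\]
These values are nonincreasing and tend to $f^*<+\infty$. We claim that they are
eventually constant.

Otherwise, for infinitely many $k$ there is a point $x_k$ with
\begin{equation}\label{eq-drop}
x_k\in X,\qquad \|x_k\|\le k,\qquad f(x_k)<v_{k-1}.
\end{equation}
The vectors $d_k=x_k/k$ lie in the unit ball, so they converge to some $d$ along
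a subsequence. Then $d\in X_\infty$. Also $d\in\K(f)$ by~\eqref{eq-level}, since
$f(x_k)<v_{k-1}\to f^*<+\infty$. By~\eqref{R} with $\rho=2$, all large $k$ in
the subsequence satisfy
\[
x_k-2d\in X,\qquad f(x_k-2d)\le f(x_k)<v_{k-1}.
\]
This contradicts the definition of $v_{k-1}$, because for large $k$ in the
subsequence
\[
\|x_k-2d\|=\|(k-2)d_k+2(d_k-d)\|\le k-2+2\|d_k-d\|\le k-1 .
\]

Hence $f^*=v_k$ for some $k$. The set $\{x\in X\mid\|x\|\le k\}$ is compact, and
it meets $\dom f$ because $v_k<+\infty$. By the Weierstrass theorem, $v_k$ is
finite and attained.
\end{proof}

Theorems~4.2 and~4.3 of~\cite{RN} reach the same conclusion from the same
hypotheses together with asymptotically bounded decay. In the first, the decay
is measured against a coercive $g$ whose gradient satisfies a Lipschitz
condition and a growth condition. In the second, it is measured against
$g(x)=\|x\|^p$ with $p\ge0$. Theorem~\ref{thm-main} therefore contains both. It
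also shows that the decay hypothesis of the second holds automatically, with
$p=0$. The remaining existence result of that section, Theorem~4.1
of~\cite{RN}, follows as well.

\begin{corollary}\label{cor-compact}
If \eqref{R} is replaced in Theorem~\ref{thm-main} by
$X_\infty\cap\K(f)=\{0\}$, then $f^*$ is finite and $X^*$ is nonempty and
compact.
\end{corollary}

\begin{proof}
Condition~\eqref{R} holds, so $f^*$ is finite and the closed set
$X^*=X\cap L_{f^*}(f)$ is nonempty. If $X^*$ were unbounded, some sequence in it
would converge in a direction of unit length. By~\eqref{eq-level}, that
direction would lie in $X_\infty\cap\K(f)$.
\end{proof}

For comparison, here is how the argument of~\cite{BT} gives
Theorem~\ref{thm-main}. One chooses levels $\gamma_k\downarrow f^*$ and uses the
Weierstrass theorem to find a minimum-norm point $z_k$ of each set
$X\cap L_{\gamma_k}(f)$. If $\{z_k\}$ is unbounded, one extracts a limit $d$ of
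$z_k/\|z_k\|$ and checks that $z_k-d$ is eventually a shorter point of the same
set, which is impossible. So $\{z_k\}$ is bounded. One then extracts a second
subsequence and uses closedness to place its limit in all of the sets. The table
records what each proof requires.

\begin{center}\small
\begin{tabular}{lccc}
\hline
 & Proof in~\cite{RN} & Argument of~\cite{BT} & Proof above\\
\hline
Decay and coercivity estimates & yes & no & no\\
Uses of the Weierstrass theorem & one per penalty & one per level & one\\
Further subsequence extractions & two & two & one\\
Limit of approximate solutions & yes & yes & no\\
\hline
\end{tabular}
\end{center}

In our proof, the points in~\eqref{eq-drop} need not minimize anything. They are
also scaled by their index instead of their norm, so we never have to check that
they are unbounded or that $d\ne0$.

\begin{remark}
Closedness enters only in the last paragraph of the proof. Thus, for an
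\emph{arbitrary} set $X$ and proper function $f$ with
$X\cap\dom f\ne\emptyset$, condition~\eqref{R} implies that $f^*=v_k$ for all
large $k$, where this value may now be $-\infty$. In this generality, the
auxiliary minimizers used by the other two proofs need not exist.
\end{remark}

\subsection{The Condition is Not Necessary}\label{ssec-nec}

Theorem~4.5 of~\cite{RN} asserts that the conditions of Theorems~4.1--4.3 there
are also necessary for~\eqref{P} to have a solution. Each of those sets of
conditions implies~\eqref{R}, so either of the next two examples disproves the
assertion.

\begin{example}
Let $X=\re$ and $f(x)=x^2/(1+x^4)$, so that $X^*=\{0\}$. The sequence $x_k=k$
lies in $L_1(f)$ and converges in the direction $1$. Hence
$1\in X_\infty\cap\K(f)$. Since $f$ is strictly decreasing on $[1,\infty)$, we
have $f(x_k-1)>f(x_k)$ for all $k\ge2$. Thus $1\notin\R(f)$, and \eqref{R}
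fails.
\end{example}

\begin{example}\label{ex-convex}
For a convex problem, take $f\equiv0$ and the set
$X=\{(s,t)\in\re^2\mid s^2\le t\}$ from Example~3.5 of~\cite{RN}. Every
feasible point is optimal. The points $x_k=(\sqrt k,k)\in X$ converge in the
direction $d=(0,1)$, so $d\in X_\infty\cap\K(f)$. However, $x_k-d\notin X$ for
every $k$. Thus $d\notin\R(X)$, and \eqref{R} fails.
\end{example}

The argument for necessity in~\cite{RN} shows that the conditions in question
imply a necessary condition of Penot~\cite{Pen}, whereas the reverse implication
would be needed. A valid characterization is obtained by allowing any point to
play the role of $x_k-2d$. The result is a variant of the criteria
in~\cite{Aus,Pen}.

\begin{proposition}
Suppose that $f$ is proper and closed and that $X$ is closed and meets $\dom f$.
Then \eqref{P} has a solution if and only if the following holds. For every
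sequence $\{x_k\}\subseteq X$ with $\|x_k\|\to\infty$ and $f(x_k)\to f^*$, there
are an index $k$ and a point $y\in X$ such that
\[
f(y)\le f(x_k),\qquad \|y\|\le\|x_k\|-1 .
\]
\end{proposition}

\begin{proof}
If a solution exists, take it as $y$ and take $k$ large. If none exists, the
Weierstrass theorem shows that the values $v_k$ are not eventually constant, so
\eqref{eq-drop} has a solution $x_k$ for infinitely many $k$. These points
satisfy $\|x_k\|>k-1$ and $f^*\le f(x_k)<v_{k-1}\to f^*$. Every $y\in X$ with
$\|y\|\le\|x_k\|-1$ has $f(y)\ge v_{k-1}>f(x_k)$, so the stated condition fails.
\end{proof}

\section{Implications for Problems with Inequality Constraints}\label{sec-impl}

We finally consider constraint sets of the form
\[
X=\{x\in C\mid g_j(x)\le0,\ j=1,\dots,m\}.
\]

\begin{corollary}\label{cor-ineq}
Suppose that $C$ is closed, that $f,g_1,\dots,g_m$ are proper and closed, and
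that $X$ meets $\dom f$. If
\[
C_\infty\cap\Big(\bigcap_{j=1}^m\K(g_j)\Big)\cap\K(f)\subseteq
\R(C)\cap\Big(\bigcap_{j=1}^m\R(L_0(g_j))\Big)\cap\R(f),
\]
then $f^*$ is finite and $X^*$ is nonempty.
\end{corollary}

\begin{proof}
The set $X$ is closed. Let $d\in X_\infty\cap\K(f)$. Then $d\in C_\infty$, and
$d\in\K(g_j)$ for all $j$ by~\eqref{eq-level}. So $d$ is retractive for $f$ and
for each of the sets $C,L_0(g_1),\dots,L_0(g_m)$. If $\{x_k\}\subseteq X$
converges in the direction $d$ and $\rho>0$, then $x_k-\rho d$ eventually lies
in all of these finitely many sets, and hence in $X$. Thus \eqref{R} holds and
Theorem~\ref{thm-main} applies.
\end{proof}

This inclusion appears in Theorem~5.1 of~\cite{RN} and as condition~(C3) in
Theorem~6.3 there, in both cases for convex $C$ and $g_j$.
Corollary~\ref{cor-ineq} shows that it is sufficient without any convexity or
decay assumption. It is not necessary, even for convex problems, as
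Example~\ref{ex-convex} shows with $C=\re^2$ and $g_1(s,t)=s^2-t$.

\end{document}
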